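# Identifying Causal Effects in Noisy Quantum Systems by Passive Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden confounders usually prevent us from computing causal effects from observational data. For two qubits and a special family of mechanisms, passive observation by projective measurements is known to suffice. We treat any number of $d$-dimensional quantum variables in a known time order, with noise and hidden memory.

First, we allow arbitrary hidden systems and assume only that the first variable is exogenous. We give a testable rank criterion under which all interventional probabilities are identified, and show that it is necessary when the outcome mechanisms are unrestricted. For open systems whose first observation includes the memory, the criterion gives an exact threshold: almost every dynamics with $\kappa$ Kraus operators is identified at all time horizons if $\kappa\le d(d+1)/2$, and almost none is otherwise.

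Second, we assume instead that the dimension $m$ of the hidden memory is known. Then neither exogeneity nor a limit on the noise is needed. Almost every time-homogeneous system is identified, among time-homogeneous models, from the law of $2m^2+2$ consecutive observations. Almost every time-varying system is identified for interventions outside a margin of $O(1+\log m)$ steps at each end. The classical analogues of these last two statements are false.

## 1 INTRODUCTION

Consider an exogenous variable $X_1$, a treatment $X_2$ and an outcome $X_3$. Suppose that $X_1$ may affect $X_3$ directly, and that $X_2$ and $X_3$ may share a hidden cause. Cornia and Mooij (2014) showed that, even in a linear Gaussian model, the observed distribution leaves the effect of $X_2$ on $X_3$ unbounded. One response is to bound the confounding a priori, which gives bounds on the effect (Geiger et al., 2014).

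Spekkens (2014) reported that quantum variables behave differently. Ried et al. (2015) recover the causal relation between two qubits from passive observation, up to a binary ambiguity, given the promise that it is a mixture of a unitary channel and a maximally entangled common cause. They asked what can be inferred for general mechanisms, and for more than two systems. In this paper we address both questions for systems with noise and hidden memory.

We have two main contributions. First, in Section 4, we leave the hidden systems unrestricted and assume that the first variable is exogenous. We give a criterion for identification (Theorem 4.1), and derive from it an exact threshold on the amount of noise (Theorem 4.3). In the quantum version of the Cornia–Mooij model, the effect is identified for almost every channel from $X_1$ to $X_2$ of Kraus rank at most $d(d+1)/2$, out of a possible $d^2$. This holds whatever the direct effect and the confounder do to $X_3$. Above that rank, no channel has this property.

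Second, in Section 5, we bound the dimension of the hidden memory and leave the noise and the initial state unrestricted. If the bound is attained, then generically it gives point identification by an explicit formula. For time-homogeneous models this covers all interventions (Theorem 5.4), and for time-varying models it covers all times outside a logarithmic margin (Theorem 5.3). Classically the same bound does not give identification. Section 6 bounds the estimation error in both settings.

Earlier work on passive quantum data has concentrated on witnessing or classifying causal relations (Fitzsimons et al., 2015; Kübler and Braun, 2018; Hayashi, 2026; Tolotti et al., 2026). The closest results are these. Milz et al. (2018) showed that projective measurements determine a process on a proper subspace of operations; our results predict outside that subspace. Friend and Kissinger (2023) gave non-identifiable examples, and sufficient conditions of front-door type that require a known graph. Our conditions concern ranks and need only the time order.

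We borrow several tools. The purified form of a process is due to Chiribella et al. (2009), and was used for reconstruction by Guo (2022). Positivity is known to force uniqueness in low-rank tomography (Baldwin et al., 2016). Inverting a matrix of past and future probabilities comes from observable operator models (Jaeger, 2000; Hsu et al., 2012) and from proxy methods (Kuroki and Pearl, 2014; Miao et al., 2018). Unlike proxy methods, we need no exclusion restrictions.

## 2 PRELIMINARIES

**Notation.** Fix $d\ge2$, and put
$$H=\mathbb C^d,\qquad g=d(d+1)/2 .$$
$\mathrm{Herm}(H)$ is the real space of Hermitian operators with the trace inner product. Operators and maps on one tensor factor are extended by the identity. We write $[K]$ for the map $X\mapsto KXK^*$.

A *channel* is a completely positive trace-preserving map. It has *full rank* if its Choi matrix is positive definite. Every Hermiticity- and trace-preserving map close enough to a full-rank channel is a channel.

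**Genericity.** "Almost every" refers to Haar measure for isometries, and to Lebesgue measure for states and channels. A real polynomial that is nonzero at one isometry is nonzero at almost every isometry of the same size, since these form a connected real-analytic manifold. The same holds for states and channels. There the witness may be any unit-trace Hermitian operator, or any Hermiticity- and trace-preserving map, because states and channels are convex bodies in these affine spaces.

**Models.** The observed variables $X_1,\dots,X_n$ are listed in time order. Each has Hilbert space $H_t=H$, except that in Section 4 we let $H_1$ have any finite dimension. A *model* consists of finite-dimensional hidden spaces $M_t$, a state $\rho$ on $H_1\otimes M_1$, and channels $\Phi_t$ from $H_t\otimes M_t$ to $H_{t+1}\otimes M_{t+1}$. Every quantum network compatible with the time order has this form (Chiribella et al., 2009). The hidden spaces carry both common causes and effects that skip a time step.

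If an operation with Kraus operator $K_t$ is applied to each $X_t$, the probability of these outcomes is
$$p(K_1,\dots,K_n)=\operatorname{tr}\big([K_n]\Phi_{n-1}[K_{n-1}]\cdots\Phi_1[K_1]\rho\big).$$
We call $p$ the *process*. It determines the result of every intervention. For example, $K=\varphi\psi^*$ finds the variable in state $\psi$ and sets it to $\varphi$.

**Passive observation.** Following Ried et al. (2015), each variable is measured in an orthonormal basis and left in the state that was found. The *passive law* is the restriction of $p$ to $K_t=\psi_t\psi_t^*$, for unit vectors $\psi_t$. Write $P_\psi=[\psi\psi^*]$. This map is a linear function of $(\psi\otimes\psi)(\psi\otimes\psi)^*$, so the maps $P_\psi$ on $H$ span a space of dimension at most $g^2$ (Milz et al., 2018). In particular, finitely many bases determine the passive law.

Measuring in a uniformly random basis and ignoring the result is the channel
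$$\mathcal D=d\int P_\psi\,d\psi,\qquad \mathcal D(X)=\frac{X+\operatorname{tr}(X)\,I}{d+1}.$$
Its inverse as a linear map is $\mathcal D^{-1}(X)=(d+1)X-\operatorname{tr}(X)\,I$.

**Identification.** A quantity is *identified* within a class of models if it takes the same value in every model of the class that has the given passive law. The *effect* $\theta_t(\varphi)$ is the state of $X_{t+1}$ when $X_t$ is discarded and replaced by $\varphi$, and the earlier variables are observed in uniformly random bases. If $\theta_t$ is constant, $X_t$ has no average effect on $X_{t+1}$.

**Lemma 2.1** (Polarization). *Let $u$ be a complex polynomial map between complex vector spaces, and let $L$ be the span of its values.*

*(a) A Hermitian $B$ satisfies $u^*Bu\equiv0$ if and only if its compression to $L$ is zero. Hence the operators $uu^*$ span $\mathrm{Herm}(L)$.*

*(b) If $u'$ is another such map and $\|u'\|\equiv\|u\|$, then $u'=Ju$ for an isometry $J$ defined on $L$.*

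*Proof.* The function $u(z')^*Bu(z)$ is a polynomial in $(z,\bar z')$. If it vanishes whenever $z'=z$, it vanishes identically. This gives (a). Applying (a) to $u\oplus u'$ with $B=I\oplus(-I)$ shows that the two families have the same inner products, which gives (b). □

## 3 SKEW-FREE MECHANISMS

In this section we determine when passive observation of one output of an isometry explores the whole output space. Let $V:\mathbb C^N\to H\otimes E$ be an isometry with $\dim E=r$. Write $Vx=\sum_{k=1}^r F_kx\otimes e_k$, so that the $d\times N$ matrices $F_k$ are Kraus operators of the channel into $H$.

**Definition 3.1.** $V$ is *skew-free* if the only solution $\lambda\in\mathbb C^{d\times r}$ of
$$\sum_k\big(\lambda_{ak}\,e_b^{T}F_k+\lambda_{bk}\,e_a^{T}F_k\big)=0\qquad(1\le a\le b\le d)\tag{1}$$
is $\lambda=0$.

This is a system of $gN$ linear equations in $dr$ unknowns. The Kraus operators of a skew-free isometry are linearly independent, since any linear relation among them can be used as a row of $\lambda$.

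Let $S(V)$ be the span of the operators $P_\psi(VXV^*)$, over all $\psi$ and all Hermitian $X$.

**Lemma 3.2** (Spanning). *If $V$ is skew-free, then $S(V)=\mathrm{Herm}(H\otimes E)$. If it is not, then for every positive definite $\tau$ on $E$ there are a Hermitian $A\perp S(V)$ and indices $a\ne b$ with*
$$\operatorname{tr}\big(A\,((e_ae_a^*-e_be_b^*)\otimes\tau)\big)\neq0 .$$

*Proof.* Put $z=\bar\psi$ and $y(z,x)=\sum_k(z^TF_kx)\,e_k$. Then $P_\psi(Vxx^*V^*)=\psi\psi^*\otimes yy^*$. Let $\Gamma$ denote transposition on the factor $H$; it preserves the trace inner product. We have
$$(\psi\psi^*\otimes yy^*)^\Gamma=uu^*,\qquad u(z,x)=z\otimes y(z,x).$$
The map $u$ is a homogeneous polynomial in $z$ and in $x$. By Lemma 2.1, $S(V)^\Gamma=\mathrm{Herm}(L)$, where $L$ is the span of its values.

A linear functional $\lambda$ vanishes on $L$ if and only if $\sum_{a,k}\lambda_{ak}z_a\,z^TF_k=0$ for all $z$. This is (1). So $L=H\otimes E$ exactly when $V$ is skew-free.

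Otherwise take $0\ne\nu\perp L$. Choose $a$ such that $(e_a^*\otimes I)\nu\ne0$, and any $b\neq a$. Put $Y=(e_ae_a^*-e_be_b^*)\otimes\tau$ and $\mu=Y\nu\neq0$. The compression of $\nu\mu^*+\mu\nu^*$ to $L$ is zero, so $A=(\nu\mu^*+\mu\nu^*)^\Gamma$ is orthogonal to $S(V)$. Since $Y^\Gamma=Y$, we get $\operatorname{tr}(AY)=2\|\mu\|^2>0$. □

**Lemma 3.3** (Threshold). *Let $N=ds$ and $r\ge s$. If $r\le gs$, almost every isometry $\mathbb C^N\to H\otimes\mathbb C^r$ is skew-free. If $r>gs$, none is.*

*Proof.* If $r>gs$, then (1) has more unknowns than equations. If $r\le gs$, one example suffices, because being skew-free means that some minor is nonzero.

Identify $\mathbb C^N$ with $H\otimes\mathbb C^s$. Take a basis of the $g$-dimensional space of symmetric $d\times d$ matrices that contains $I$. Among the $gs$ operators $S\otimes e_j^T$ with $S$ in this basis, choose $r$ that include all the $I\otimes e_j^T$. Call them $F_1,\dots,F_r$.

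Let $\lambda$ solve (1), and write $\sum_k\lambda_{ak}F_k=\sum_jS_{a,j}\otimes e_j^T$. For fixed $j$, the array $C_{abc}=(S_{a,j})_{bc}$ is symmetric in $b,c$. By (1) it is antisymmetric in $a,b$. As in the uniqueness proof for the Levi-Civita connection,
$$C_{abc}=C_{acb}=-C_{cab}=-C_{cba}=C_{bca}=C_{bac}=-C_{abc}.$$
Hence $C=0$, and $\lambda=0$ because the $F_k$ are independent.

Finally, $\sum_kF_k^*F_k$ is positive definite. Multiplying every $F_k$ on the right by the inverse square root of this matrix gives an isometry, and does not change the solutions of (1). □

## 4 UNRESTRICTED HIDDEN SYSTEMS

We call a model *exogenous* if $\rho=\rho_1\otimes\sigma$, so that $X_1$ is initially uncorrelated with the hidden systems. In this section, identification is within the class of all exogenous models, with no bound on their hidden dimensions. If $\rho_1$ is pure, exogeneity need not be assumed: the passive law determines $\rho_1$, and a state with a pure marginal is a product.

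### 4.1 PURIFIED FORM

Purify $\sigma$, dilate each channel to an isometry, and keep all auxiliary systems. This gives isometries
$$V_t:H_t\otimes E_t\to H_{t+1}\otimes E_{t+1},\qquad E_1=\mathbb C .$$
For $x\in H_1$ and operations $K_2,K_3,\dots$, put
$$v_1=x,\qquad v_{t+1}=K_{t+1}V_tv_t,\qquad q_t=\|v_t\|^2 .$$
Knowing the process is equivalent to knowing $\rho_1$ and $q_n$. Call the arguments *passive* if $x$ is a unit vector and $K_s=\psi_s\psi_s^*$ for all $s$. On passive arguments, $q_t$ is a conditional probability given the first outcome $x$. The passive law therefore determines it, by continuity if $x$ has probability zero.

The vectors $v_t$ span $H_t\otimes E_t^0$ for some subspace $E_t^0\subseteq E_t$. We replace $E_t$ by $E_t^0$ and call the result the *minimal form*. A form is minimal exactly when the Kraus operators of each $V_t$ are linearly independent. Write $r_t=\dim E_t$.

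Let $\Lambda_t(X)=\operatorname{tr}_{E_{t+1}}(V_tXV_t^*)$ be the channel that produces $X_{t+1}$. Then
$$q_{t+1}=\operatorname{tr}\big(K_{t+1}\Lambda_t(v_tv_t^*)K_{t+1}^*\big).\tag{2}$$
Let $\mathcal S_t$ be the span of the operators $v_tv_t^*$ over passive arguments. We say that $\mathcal S_t$ is *full* if it equals $\mathrm{Herm}(H_t\otimes E_t)$. The space $\mathcal S_1$ is full. If $\mathcal S_t$ is full, then $\mathcal S_{t+1}=S(V_t)$.

### 4.2 THE CRITERION

**Theorem 4.1.** *Consider an exogenous model in minimal form.*

*(a) If $V_1,\dots,V_{n-2}$ are skew-free, the whole process is identified, whatever $V_{n-1}$ is.*

*(b) Let $t\ge2$. Suppose that $V_1,\dots,V_{t-2}$ are skew-free, that $V_{t-1}$ is not, and that $\Lambda_t$ has full rank. Then the passive law of $X_1,\dots,X_{t+1}$ does not identify $\theta_t$. Some contrast $\theta_t(e_a)-\theta_t(e_b)$ is not identified either.*

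*Proof.* (a) By Lemma 3.2, the spaces $\mathcal S_1,\dots,\mathcal S_{n-1}$ are full. Take another exogenous model with the same passive law, and mark its objects with primes. We show by induction that $q'_t=q_t$ on all arguments. This is clear for $t=1$.

Suppose it holds for some $t<n$. By Lemma 2.1(b) and minimality, there is an isometry $J:H_t\otimes E_t\to H_t\otimes E'_t$ with $v'_t=Jv_t$ for all arguments. So the second model satisfies (2) with the *same* vectors $v_t$ and the channel
$$\tilde\Lambda(X)=\Lambda_t'(JXJ^*).$$
Rank-one projectors span $\mathrm{Herm}(H)$. Equality of the passive laws therefore gives $\tilde\Lambda=\Lambda_t$ on $\mathcal S_t$. As $\mathcal S_t$ is full, $\tilde\Lambda=\Lambda_t$, and $q'_{t+1}=q_{t+1}$.

(b) Here $\mathcal S_{t-1}$ is full and $\mathcal S_t=S(V_{t-1})$. Let $\omega$ be the state of $H_{t-1}\otimes E_{t-1}$ after the first $t-1$ variables have been observed in uniformly random bases. It averages the passive operators $v_{t-1}v_{t-1}^*$ under a measure of full support, so it is positive definite. The Kraus operators of $V_{t-1}$ are independent, so $\tau=\operatorname{tr}_H(V_{t-1}\omega V_{t-1}^*)$ is positive definite too. We have $\theta_t(\varphi)=\Lambda_t(\varphi\varphi^*\otimes\tau)$.

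Take $A,a,b$ from Lemma 3.2, and a nonzero traceless Hermitian $Z$ on $H$. For small $\varepsilon\neq0$,
$$X\mapsto\Lambda_t(X)+\varepsilon\operatorname{tr}(AX)\,Z$$
is a channel. It agrees with $\Lambda_t$ on $\mathcal S_t$, so it gives the same passive law. It changes $\theta_t(e_a)-\theta_t(e_b)$ by a nonzero multiple of $Z$. □

Thus $V_1,\dots,V_{n-2}$ are all skew-free if and only if, for every $t<n$ and every outcome mechanism $\Lambda_t$, the first $t+1$ variables identify $\theta_t$.

The proof of (a) is also an algorithm. Factor the Gram matrix given by $q_t$ to obtain the vectors $v_t$. Check that $\mathcal S_t$ is full, solve a linear system for $\Lambda_t$, and compute $q_{t+1}$ from (2). Each check uses only quantities that are already identified, so the hypothesis of (a) can be tested from the passive law.

**Corollary 4.2** (Three variables). *Let $X_1,X_2,X_3$ have dimension $d$, and let $X_1$ be exogenous. Let $r$ be the Kraus rank of the channel from $X_1$ to $X_2$.*

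*(a) If $r\le g$, then for almost every such channel the effect of $X_2$ on $X_3$ is identified, for all direct effects of $X_1$ on $X_3$ and all hidden common causes of $X_2$ and $X_3$.*

*(b) If $r>g$, then every such channel extends to two models with the same passive law, such that $X_2$ has no effect on $X_3$ in one and a nonzero average effect in the other.*

*Proof.* Apply Lemma 3.3 with $s=1$, and Theorem 4.1. For (b), let $\Lambda_2$ be the constant channel with value $I/d$, which has full rank. □

For qubits, Kraus ranks $1$, $2$ and $3$ generically suffice, and rank $4$ does not. The instrument need not transmit entanglement. The measure-and-prepare channel $X\mapsto(X^T+\operatorname{tr}(X)I)/(d+1)$ has symmetric Kraus operators, so its minimal dilation is skew-free by the proof of Lemma 3.3.

### 4.3 THE NOISE THRESHOLD

Let $M$ be a memory of dimension $m$. An isometry
$$V:H\otimes M\to H\otimes M\otimes\mathbb C^\kappa$$
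defines a channel on $H\otimes M$ with $\kappa$ Kraus operators. Apply this channel at every step. Let $X_1$ be all of $H\otimes M$, exogenous and in any state. Let each later $X_t$ be the factor $H$ alone.

**Theorem 4.3.** *Let $d\geq2$, $m\ge1$ and $\kappa\ge1$.*

*(a) If $\kappa\le d(d+1)/2$, then for almost every $V$ the process is identified for every $n$.*

*(b) If $\kappa>d(d+1)/2$, then for almost every $V$ the process is not identified for any $n>2+2g\log_2d$.*

*Proof.* A purified form has $V_1=V$ and $V_t=V\otimes I$, with $E_t=M\otimes(\mathbb C^\kappa)^{\otimes(t-1)}$ for $t\ge2$. Regard $V$ as an isometry into $H\otimes\mathbb C^{m\kappa}$, with Kraus operators $F_1,\dots,F_{m\kappa}$. The Kraus operators of $V\otimes I$ are the $F_j\otimes e_i^T$.

(a) By Lemma 3.3 with $s=m$ and $r=m\kappa$, almost every $V$ is skew-free. For $V\otimes I$, system (1) splits into one copy of the system for $V$ for each index $i$. So every $V_t$ is skew-free, the form is minimal, and Theorem 4.1(a) applies.

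(b) Put $k=\min(\kappa,d^2)$, so that $k\ge g+1>d$. For almost every $V$, the $F_j$ span a space of the largest possible dimension, which is $mk$. For a witness, take such a family containing all the $I\otimes e_j^T$ and normalize it as in Lemma 3.3.

We claim that the minimal form has $r_t=mk^{t-1}$ for $t\ge2$. If $\kappa\le d^2$, the $F_j$ are independent and the form above is minimal. If $\kappa>d^2$, the Kraus operators of each $V_t$ span all linear maps into $H$. So do their restrictions to the minimal subspace. Hence $r_2=md^2$ and $r_{t+1}=d^2r_t$.

Let $G_1,\dots,G_{r_n}$ be the Kraus operators of $\Lambda_{n-1}$ in the minimal form. For a Hermitian matrix $C$, put
$$\Delta_C(X)=\sum_{i,j}C_{ij}G_iXG_j^* .$$
The map $C\mapsto\Delta_C$ is injective, because the $G_i$ are independent. We impose two sets of real linear conditions on $C$.

- The condition $\operatorname{tr}\Delta_C(X)=0$ for all $X$ gives $(dr_{n-1})^2$ equations.
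- The condition $\Delta_C=0$ on $\mathcal S_{n-1}$ gives $d^2\dim\mathcal S_{n-1}\le d^2(dm)^2g^{2(n-2)}$ equations.

There are $r_n^2$ unknowns. So a nonzero solution exists if
$$k^{2(n-2)}(k^2-d^2)>d^4g^{2(n-2)} .$$
This holds when $(1+1/g)^{n-2}>d^2$. Since $(1+1/g)^g\ge2$, it holds for $n>2+2g\log_2d$.

For small $\varepsilon\ne0$ the matrix $I+\varepsilon C$ is positive, so $\Lambda_{n-1}+\varepsilon\Delta_C$ is a channel. It gives the same passive law. It gives a different process, because the operators $v_{n-1}v_{n-1}^*$ over all arguments span $\mathrm{Herm}(H\otimes E_{n-1})$ by Lemma 2.1(a). □

The threshold does not depend on $m$. In (a), the competing models may have any memory, may vary with time, and may reuse all the noise that the true system discards.

The memory need not be observed at all if $m\kappa\le g$. Let $X_1$ be $H$ alone, and let the memory start in a pure state $e$. The restriction of $V$ to $H\otimes e$ is then almost surely skew-free, and the conclusion of (a) holds.

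## 5 BOUNDED MEMORY

We now drop exogeneity and the limit on the noise, and let all $H_t=H$. Some other assumption is then needed.

**Proposition 5.1.** *If $\rho$ is positive definite and every $\Phi_t$ has full rank, then no $\theta_t$ is identified within the class of all models.*

*Proof.* Write $\rho$ and each $\Phi_t$ as a mixture in which the maximally mixed state, or the channel that outputs it, has positive weight. With positive probability, the model then runs the process in which all variables are independent and maximally mixed. A model with more memory can toss these coins in advance, and replace that branch by the following one.

Let $X_t$ be maximally entangled with a hidden copy of $H$. Produce $X_{t+1}$ from the two systems by
$$X\mapsto\operatorname{tr}(X)\,I/d+\varepsilon\operatorname{tr}\big((Z\otimes I-I\otimes Z^T)X\big)\,Z ,$$
where $Z\ne0$ is traceless and Hermitian and $\varepsilon\neq0$ is small. Leave the other variables maximally mixed.

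After a passive outcome $\psi$, the input is $\psi\psi^*\otimes\bar\psi\bar\psi^*$, and the second term vanishes. After setting $X_t$ to $\varphi$, the input is $\varphi\varphi^*\otimes I/d$, and the second term is $\varepsilon(\varphi^*Z\varphi)Z$. □

### 5.1 AN IDENTIFICATION FORMULA

Fix $m$ and put $D=d^2m^2$. At a time $t$, choose $D$ passive histories $h_j=(\psi_1,\dots,\psi_{t-1})$ and $D$ passive futures $f_i=(\psi_{t+1},\dots,\psi_n)$. For an operation $K$ on $X_t$, define the $D\times D$ matrix
$$T(K)_{ij}=p(h_j,K,f_i).$$
The matrices $T(\psi\psi^*)$ and $\bar T=d\int T(\psi\psi^*)\,d\psi$ belong to the passive law. Call $t$ *$m$-regular* if $\bar T$ is invertible for some choice of histories and futures. This is a property of the passive law alone.

**Theorem 5.2.** *Let $\mathcal I$ be a set of $m$-regular times, and consider the models with $\dim M_t\le m$ for $t\in\mathcal I$. At each $t\in\mathcal I$,*
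$$\big((d+1)|\varphi^*\psi|^2-1\big)\;T(\varphi\psi^*)=T(\varphi\varphi^*)\;\bar T^{-1}\;T(\psi\psi^*).\tag{3}$$
*Within this class, $p(K_1,\dots,K_n)$ is identified whenever $K_t$ is passive for $t\notin\mathcal I$. The operations at the times in $\mathcal I$ are arbitrary.*

*Proof.* Let $R:\mathbb R^D\to\mathrm{Herm}(H\otimes M_t)$ have as its columns the unnormalized states reached just before time $t$ by the histories $h_j$. Let $O:\mathrm{Herm}(H\otimes M_t)\to\mathbb R^D$ give the probabilities of the futures $f_i$ from a state just after time $t$. Then $T(K)=O[K]R$ and $\bar T=O\mathcal DR$.

The middle space has dimension at most $D$, and $\bar T$ is invertible. So $O$ and $R$ are both invertible, and the right side of (3) equals $OP_\varphi\mathcal D^{-1}P_\psi R$. The formula for $\mathcal D^{-1}$ gives
$$P_\varphi\mathcal D^{-1}P_\psi=\big((d+1)|\varphi^*\psi|^2-1\big)\,[\varphi\psi^*],$$
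which proves (3).

The scalar factor is nonzero on a dense set of pairs, and the maps $[\varphi\psi^*]$ span all linear maps on $\mathrm{Herm}(H)$. Hence the passive law determines $O\mathcal AR$ for every such map $\mathcal A$.

For joint interventions, we show by induction on time that the current state is a linear combination of states reached by passive histories, with coefficients determined by the passive law. Passive steps and the channels $\Phi_t$ preserve this property. Let $t\in\mathcal I$, and let $\omega$ be such a state just before time $t$. Then $O\mathcal D\omega$ is determined, and so is $c=R^{-1}\omega=\bar T^{-1}O\mathcal D\omega$. After the operation $K$, the state is
$$[K]Rc=\mathcal DR\,\big(\bar T^{-1}T(K)\,c\big).$$
The columns of $\mathcal DR$ are fixed combinations of passively reached states, and the vector in parentheses is determined. This completes the induction. Taking the trace at time $n$ gives the claim. □

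### 5.2 GENERIC SYSTEMS

Suppose that $\dim M_t=m$. Since $\mathcal D$ is invertible, $t$ is $m$-regular exactly when two conditions hold: the passively reached states span $\mathrm{Herm}(H\otimes M_t)$, and the passive futures span its dual. Each condition says that some polynomial in $\rho,\Phi_1,\dots,\Phi_{n-1}$ is nonzero. So one witness for each condition proves it almost everywhere.

**Theorem 5.3** (Time-varying systems). *Let $\ell=\lceil\log_gm\rceil$. For almost every model in which all hidden spaces have dimension $m$, every time $t$ with*
$$\ell+2\le t\le n-\ell-2$$
*is $m$-regular. Hence all joint interventions at these times, with passive observation at the others, are identified among models with hidden dimensions at most $m$.*

*Proof.* Put $s_j=\min(m,g^j)$, and regard $\mathbb C^{s_j}$ as nested subspaces of $M=\mathbb C^m$. By Lemma 3.3, there is a skew-free isometry $H\otimes\mathbb C^{s_{j-1}}\to H\otimes\mathbb C^{s_j}$. Extend it to a unitary $U_j$ on $H\otimes M$.

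For the past, take $\rho=(I/d)\otimes e_1e_1^*$ and $\Phi_j=[U_j]$ for $j\le\ell$. Let the later channels be identities. The states just after time $1$ span $\mathrm{Herm}(H\otimes\mathbb C^{s_0})$. By Lemma 3.2, the states just after time $j+1$ span $\mathrm{Herm}(H\otimes\mathbb C^{s_j})$. This is the whole space when $j=\ell$, and identity channels and passive steps keep it so. The first condition thus holds for $t\ge\ell+2$.

For the future, we use adjoint maps, noting that $P_\psi$ is self-adjoint. Let $\Phi_{n-1}$ test whether the memory is in the state $e_1$. If it is, leave $H$ alone; otherwise replace $H$ by $I/d$. Then $\Phi_{n-1}^*(A\otimes I)=A\otimes e_1e_1^*$ for traceless $A$. So the span of the operators $P_{\psi_{n-1}}\Phi_{n-1}^*(\psi_n\psi_n^*\otimes I)$ contains $\mathrm{Herm}(H\otimes\mathbb C^{s_0})$.

Take $\Phi_{n-1-j}^*=[U_j]$ for $1\le j\le\ell$, and let the earlier channels be identities. As before, the futures that begin at time $n-1-\ell$ or earlier span the whole space. The second condition thus holds for $t\le n-\ell-2$. □

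The margins cannot be shortened by more than two steps without losing regularity. Passive histories of length $j$ span at most $g^{2j}$ dimensions, and so do futures of length $j$. Regularity therefore requires $t-1\ge\ell$ and $n-t\ge\ell$.

Call a model *homogeneous* if it uses the same memory and the same channel $\Phi$ at every step. For these models the margins disappear.

**Theorem 5.4** (Homogeneous systems). *For almost every state $\rho$ and channel $\Phi$ on $H\otimes\mathbb C^m$, the passive law of the first $2m^2+2$ variables identifies the process for every $n$, among homogeneous models with memory dimension at most $m$.*

*Proof.* We first show that $t=m^2+1$ is almost surely $m$-regular, using futures of length $m^2$. Let $Q(X)=\operatorname{tr}(X)I/d$ on $\mathrm{Herm}(H)$. Let $B$ be an invertible self-adjoint map on $\mathrm{Herm}(\mathbb C^m)$ for which the identity matrix is a cyclic vector. Our witness is $\rho=I/(dm)$ and
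$$\Phi=Q\otimes\mathrm{id}+(\mathrm{id}-Q)\otimes B .$$
This map is trace-preserving, invertible and self-adjoint. It need not be positive. It satisfies
$$P_\varphi\Phi(\psi\psi^*\otimes W)=\varphi\varphi^*\otimes\Big(\tfrac1d\,W+\big(|\varphi^*\psi|^2-\tfrac1d\big)BW\Big).$$
Given the last outcome of a history, the overlaps of successive outcomes can be chosen freely in $[0,1]$. Histories of length $j$ therefore span $\mathrm{Herm}(H)\otimes\operatorname{span}\{I,BI,\dots,B^{j-1}I\}$. This is the whole space for $j=m^2$, and it remains so after applying $\Phi$. Since $\Phi^*=\Phi$, the same calculation applies to futures.

Now take any homogeneous model with memory dimension at most $m$ and such a passive law. Let $O$ and $R$ be as in Theorem 5.2. By homogeneity, $O$ describes the same futures starting from any time. The passive law determines each of the following:

- $R^{-1}\mathcal AR=(OR)^{-1}O\mathcal AR$ for every map $\mathcal A$ on $\mathrm{Herm}(H)$, by Theorem 5.2;
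- $R^{-1}\rho=\bar T^{-1}O\mathcal D\rho$, from the first $m^2+1$ variables;
- $R^{-1}\Phi\mathcal DR=\bar T^{-1}O\mathcal D\Phi\mathcal DR$, from the first $2m^2+2$ variables, and hence $R^{-1}\Phi R$;
- $\operatorname{tr}\circ R$, which lists the probabilities of the histories.

Every value of $p$, for every $n$, is a product of these matrices and vectors. □

### 5.3 THE CLASSICAL CASE

The memory bound does not have this effect classically. Let $X_t$ take $d$ values and let a hidden $U_t$ take $m$ values. Let $(X_t,U_t)$ be a Markov chain with strictly positive initial law $\rho$ and transition matrices $\pi_t$.

**Proposition 5.5.** *Suppose that, for some value $x_1$, the law of $X_{t+1}$ given $X_t=x_1$ and $U_t=u$ depends on $u$. Then the law of $X_{t+1}$ under $do(X_t=x_1)$ is not identified among models with $m$ hidden states. If the model is homogeneous, this remains true among homogeneous models.*

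*Proof.* Choose $u_0,u_1$ that give different laws, and $x_0\ne x_1$. Let $G$ be the stochastic matrix that moves a fraction $\varepsilon$ of the mass at $(x_0,u_0)$ to $(x_0,u_1)$. Replace $\rho$ by $G\rho$ and every $\pi_s$ by $G\pi_sG^{-1}$. For small $\varepsilon>0$ this is a valid model. It has the same observed law, because $G$ commutes with recording the value of $X$.

Under $do(X_t=x_1)$, the factor $G^{-1}$ acts trivially at time $t$, so the preceding $G$ is not undone. A mass $\varepsilon\Pr(X_t=x_0,U_t=u_0)>0$ is moved from $u_0$ to $u_1$, which changes the law of $X_{t+1}$. □

Classical observation maps commute, so the hidden state can be reparametrized separately for each observed value. The maps $P_\psi$ generate all linear maps on $\mathrm{Herm}(H)$, and this removes that freedom.

## 6 ESTIMATION ERROR

In the example of Cornia and Mooij (2014), the error is governed by a noise variance that the data do not reveal. In both of our settings it is governed by identified quantities.

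For formula (3), let $\sigma$ be the smallest singular value of $\bar T$. Suppose that the three matrices on the right are estimated within $\delta\le\sigma/2$ in operator norm, and that the estimates of the outer two have entries in $[0,1]$. The outer matrices and their estimates have norm at most $D$. Replacing one factor at a time shows that the error in the product is at most
$$3D\delta/\sigma+2D^2\delta/\sigma^2 .$$
So the plug-in estimator converges at the parametric rate.

For unrestricted hidden systems we have the following bound.

**Proposition 6.1.** *Fix a model that satisfies Theorem 4.1(a), with $n\ge2$. There is a constant $C$ with the following property. If an exogenous model has $|q_n'-q_n|\le\delta$ on all passive arguments, then*
$$|q'_n-q_n|\le C\,\delta^{\,2^{-(n-2)}}$$
*for all unit vectors $x$ and all operations of norm at most one.*

*Proof.* We may assume $\delta\le1$. Let $\eta_t$ be the supremum of $|q_t'-q_t|$ over these arguments. Constants depend only on the fixed model. Since $\mathcal S_1$ is full, $\eta_2\le C\delta$.

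For $t\ge2$, let the columns of $A$ and $A'$ be the vectors $v_t$ and $v'_t$ as each argument runs over a fixed basis. By polarization, $\|A^*A-A'^*A'\|\le C\eta_t$. The inequality $\|\sqrt P-\sqrt{P'}\|\le\|P-P'\|^{1/2}$ for positive matrices (Bhatia, 1997, Section X.1) gives
$$\big\||A|-|A'|\big\|\le C\sqrt{\eta_t}.$$
Take polar decompositions $A=W|A|$ and $A'=W'|A'|$. By minimality, $W^*$ is an isometry. After enlarging $E'_t$ and extending $V'_t$, we may take $W'$ to be an isometry too. Then $J=W'W^*$ is an isometry with $\|A'-JA\|\le C\sqrt{\eta_t}$.

So the second model satisfies (2) up to an error $C\sqrt{\eta_t}$, with the vectors $v_t$ and the channel $\tilde\Lambda(X)=\Lambda'_t(JXJ^*)$. Evaluating on a passive basis of the full space $\mathcal S_t$ gives $\|\tilde\Lambda-\Lambda_t\|\le C(\delta+\sqrt{\eta_t})$. Hence $\eta_{t+1}\le C(\delta+\sqrt{\eta_t})$, and the claim follows by induction. □

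The second model may have full-rank noise. For three variables, any two exogenous models whose conditional passive laws lie within $\delta$ of a fixed skew-free model predict the same effect up to $O(\sqrt\delta)$, however large their hidden systems are.

## 7 DISCUSSION

We have shown that passive observation identifies causal effects in noisy quantum systems in two settings. With unrestricted hidden systems and an exogenous first variable, the observed past reconstructs its own purification, and this contains every possible confounder. The reconstruction continues as long as each step is skew-free, which generically allows the purifying space to grow by a factor of $d(d+1)/2$ per step. With a known memory dimension, the past and the future act as proxies for the confounder, and the noise may be arbitrary.

These results have limits. They assume a known time order. They use measurements in several bases, which disturb the system, so "passive" has the meaning given to it by Ried et al. (2015); see Kübler and Braun (2018) for a stricter notion. The bound in Section 5 must equal the true memory dimension, and Proposition 5.1 shows that it cannot simply be dropped. The constant in Proposition 6.1 depends on the model, and we have not shown that its exponent is optimal.

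One case remains open. Suppose that a large memory is never observed and that no bound on it is assumed. The first steps then typically fail our criterion, but later observations may still determine them through positivity. We do not know the noise threshold in that case.
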